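# Multiplying Two Sparse Matrices with Zero Leakage at Almost the Non-Private Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main node wants untrusted workers to multiply two private sparse matrices. Existing coded schemes either use dense shares, which forfeits the savings from sparsity, or use sparse shares that leak information. We show that, asymptotically, a constant factor more workers removes this trade-off.

We work over a fixed finite field. Let $m$ be a public bound on the dimensions and on the number of non-zero entries of both factors and of their product. Let $F\ge m$ be a public bound on the number of non-zero scalar products. For every $\varepsilon>0$ and large $m$, we construct a one-round scheme that is perfectly private against any $z$ colluding honest-but-curious workers. It recovers the product from any $cz+1$ of the $N$ workers with error probability at most $1/m$, where $c$ depends only on $\varepsilon$. The main node performs $O(Nz\,m^{1+\varepsilon})$ operations, and each worker performs $O(\min\{F,m^{1.346}\}\,m^{\varepsilon})$. The latter is within a factor $m^\varepsilon$ of the standard non-private bounds. The entries may be arbitrarily correlated.

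The main tool is a randomized arithmetic circuit of constant degree and almost linear size that adds values into secret positions. We also give a scheme whose tasks are ordinary sparse matrices, using a number of workers polynomial in $z\log m$, for $z$ up to a small power of $m$.

**Index Terms:** Sparse private matrix multiplication, secret sharing, colluding workers, straggler tolerance, information-theoretic privacy.

## I. Introduction

Large matrix products are often offloaded by a *main node* to *workers* that may be slow and cannot be trusted with the data. In many applications both factors are sparse. The standard algorithm [1] then multiplies the non-zero entries in column $j$ of $\mathbf A$ by those in row $j$ of $\mathbf B$, for every $j$, and adds each result into its position in $\mathbf{AB}$. The number $F$ of these scalar products can be far below the cost of a dense product and still far above the size $m$ of the input and output. This is the regime in which offloading a sparse product is worthwhile.

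Secret sharing [2] hides the factors, but its shares are dense. Bitar, Egger, Wachter-Zeh and Xhemrishi [3] therefore studied *sparse secret sharing*, with shares $\mathbf A+\alpha\mathbf R$ and a mask $\mathbf R$ that depends on $\mathbf A$. They showed that sparse shares of this form must leak, and they optimized the leakage for i.i.d. entries and non-colluding workers. General collusion and correlated entries were left open.

Behind these problems lies a more basic question: does the main node have to give up privacy in order to benefit from sparsity? We show that it does not, provided that enough workers are available.

As an example, let $\mathbf A$ be $n\times n^2$ and $\mathbf B$ be $n^2\times n$, with each entry independently non-zero with probability $n^{-3/4}$. The orders of the costs are as follows.

| Scheme | Leakage | Responses needed | Task size | Work per worker |
|---|---|---|---|---|
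| Shamir shares | zero | $2z+1$ | $n^{3}$ | at least $n^{3}$ |
| [3], shares as sparse as the input | positive | $3$, for $z=1$ | $n^{2.25}$ | $n^{2.5}$ |
| Theorem 1 | zero | $c(\varepsilon)z+1$ | $n^{2.25+\varepsilon}$ | $n^{2.5+\varepsilon}$ |

*Related work:* Codes for private distributed multiplication of dense matrices are well developed, e.g., [4], [5]. The schemes of [3], [6], [7], [8] preserve sparsity at the price of positive leakage. Damie et al. [9] multiply secret-shared sparse matrices by oblivious sorting. Their servers interact and exchange on the order of $F\log F$ symbols. Our workers never communicate with each other.

Workers can evaluate a polynomial of degree $c$ on Shamir shares without interaction if $cz+1$ of them respond, see [10]. The difficulty is to obtain constant degree and small size together, and the known tools do not give this.

- Information-theoretic distributed point functions [11] give short shares of one non-zero entry. Expanding them separately costs, for every entry, time proportional to the number of possible positions.
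- Sorting networks and multiselection circuits [12] are small, but have no constant bound on their algebraic degree.
- A sparse matrix can be written as a product of switching matrices with fixed supports [13]. This uses the sparsity of one factor only. Setting switches for all $F$ scalar products would cost the main node as much as running the standard algorithm itself.

We build on several known ideas. Random curves for hiding a point come from [14], [15], and encoding an index by unit vectors for its digits comes from [16]. Random lines in Reed–Muller codes are used for load balancing in [17], and routing to random destinations is from [18]. On the non-private side, Abboud, Bringmann, Fischer and Künnemann [19] multiply sparse matrices in time $O(m^{1.346})$. We use their heavy/light analysis, which builds on [20], and a non-adaptive version of the output compression in [19], [21], [22].

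*Contributions:* We construct a perfectly private, one-round, straggler-tolerant scheme for the product of two sparse matrices with public bounds $m$ and $F$. Its recovery threshold is linear in the number of colluding workers, and its cost per worker is within a factor $m^\varepsilon$ of the bounds of [1] and [19]. To our knowledge, it is the first such scheme. It rests on a constant-degree circuit in which secret data sets its own switches.

We also construct a secret sharing scheme with zero leakage whose shares have somewhat larger dimensions than the input but obey the same bounds on the number of non-zero entries. It needs more workers, and it lets them use any sparse multiplication algorithm. Neither scheme assumes a distribution on the entries. The guarantees are asymptotic and the constants are large.

*Organization:* Sections II and III fix the notation and the problem. Section IV states the model and the main results. Section V constructs the sparse secret sharing scheme, and Section VI constructs the circuit. Section VII applies both to matrix multiplication. Section VIII discusses the number of workers, and Section IX concludes.

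## II. Notation

Bold letters denote matrices and vectors, and $[n]=\{1,\dots,n\}$. The unit vector indexed by $a$ is $\mathbf e_a$. We write $\mathrm{nnz}(\cdot)$ for the number of non-zero entries, $\mathbf A_{*j}$ for a column and $\mathbf B_{j*}$ for a row. We define
$$\mathrm{flops}(\mathbf A,\mathbf B)=\sum_j \mathrm{nnz}(\mathbf A_{*j})\,\mathrm{nnz}(\mathbf B_{j*}).$$
Logarithms are binary unless a base is shown, and $\lambda=\lceil\log m\rceil$. The field size $q$ and the parameter $\varepsilon\in(0,1/2]$ are fixed. Constants in $O(\cdot)$ may depend on them, and $\tilde O(\cdot)$ also hides powers of $\lambda$.

An arithmetic circuit uses additions, multiplications and constants from a field. Its *size* is its number of gates. Its *degree* is the largest total degree of its output polynomials.

We write $\omega(a,b,c)$ for the exponent of multiplying dense $n^a\times n^b$ and $n^b\times n^c$ matrices over $\mathbb F_q$. Let $\gamma$ be the solution of
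$$\omega(\gamma,1-\gamma,1-\gamma)=1+\gamma. \tag{1}$$
Then $1+\gamma$ is the exponent achieved in [19], and $1/3\le\gamma\le 0.346$ by [19], [23].

## III. Problem Formulation

The main node holds $\mathbf A$ and $\mathbf B$. It sends one randomized message $\mathcal W_i$ to each worker $i\in[N]$. Each worker computes a response from its own message.

**Definition 1 (Perfectly private matrix multiplication).** A *perfectly private $(N,t,z)$ scheme* satisfies the following conditions.

1. *Privacy:* For every set $\mathcal Z$ of at most $z$ workers, the distribution of $\{\mathcal W_i\}_{i\in\mathcal Z}$ is the same for all inputs $(\mathbf A,\mathbf B)$.
2. *Straggler tolerance:* For every admissible input (see Section IV), with probability at least $1-1/m$, the main node decodes $\mathbf{AB}$ correctly from every set of $t$ responses.

The first condition implies that the mutual information between the inputs and any $z$ messages is zero, for every joint distribution of the entries. The second allows $N-t$ stragglers.

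## IV. System Model and Main Results

### A. Sparsity and Private Matrices

The parameters $m$ and $F$ are public, with $m\le F\le m^2$. The matrices are over $\mathbb F_q$ and have all dimensions at most $m$. We pad them to size $m\times m$. A pair is *admissible* if
$$\mathrm{nnz}(\mathbf A),\ \mathrm{nnz}(\mathbf B),\ \mathrm{nnz}(\mathbf{AB})\le m\qquad\text{and}\qquad \mathrm{flops}(\mathbf A,\mathbf B)\le F.$$
The choice $F=m^2$ makes the last condition redundant.

The main node checks the bounds on $\mathrm{nnz}(\mathbf A)$, $\mathrm{nnz}(\mathbf B)$ and $\mathrm{flops}(\mathbf A,\mathbf B)$. If one fails, it runs the scheme on zero matrices. The bound on $\mathrm{nnz}(\mathbf{AB})$ is used only for decoding. For random inputs, including the i.i.d. model of [3], one can therefore use any bounds that hold with high probability. Their failure probability is added to the decoding error, and the leakage remains zero.

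### B. Workers and Cost

Workers are honest-but-curious, and up to $z$ of them may pool their messages. A *symbol* is an element of an extension field $\mathbb K\supseteq\mathbb F_q$ with $\log|\mathbb K|=O(\log(mN))$, or a word of that many bits. Cost is the number of operations on symbols.

### C. Main Results

**Theorem 1.** *There is an integer $c=(1/\varepsilon)^{O(1/\varepsilon)}$ such that, for all sufficiently large $m$, all $F\in[m,m^2]$, all $z\ge1$ and all $N\ge cz+1$, there is a perfectly private $(N,cz+1,z)$ scheme with the following costs.*

- *Communication: each message has $O(m^{1+\varepsilon})$ symbols, and each response has $O(m\log^2m)$ symbols.*
- *Main node: encoding and decoding cost $O(Nz\,m^{1+\varepsilon})$.*
- *Workers: each worker has cost $O(\min\{F,m^{1+\gamma}\}\,m^\varepsilon)$.*

The messages in Theorem 1 are short vectors. In the next result, the workers multiply sparse matrices, as they do in [3].

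**Theorem 2.** *For all sufficiently large $m$, all $F\in[m,m^2]$, and all $z\ge 1$ and $N$ with*
$$(z\log m)^{17/\varepsilon}\le N\le m^{\varepsilon/8},$$
*there is a perfectly private $(N,\lfloor N/2\rfloor,z)$ scheme in which each worker receives $O(\log^2m)$ pairs of matrices and returns their products. Each matrix has $O(m\log^2m)$ non-zero entries, each pair has $O(F\log^2m)$ flops, and each product has $O(m^{1+\varepsilon})$ entries. The main node has cost $O(m^{1+\varepsilon})$.*

**Remark 1.** Theorem 2 also applies to algorithms not yet known. Suppose that all admissible products with $F=m^2$ can be computed without privacy in time $O(m^\tau)$. A product over $\mathbb K$ splits into $O(\log^2m)$ products over $\mathbb F_q$ with the same dimensions and no larger input supports. Each worker therefore needs time $\tilde O(m^{\tau(1+\varepsilon)})$.

## V. Sparse Secret Sharing with Zero Leakage

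A sparse share $\mathbf A+\alpha\mathbf R$ leaks through the positions of its non-zero entries. We avoid this by secret sharing the positions as well as the values.

Let $\mathbb F_Q$ be a subfield of $\mathbb K$, and let $\mathcal H\subseteq\mathbb F_Q$ have $h\ge2$ elements. For $a\in\mathcal H^k$ define
$$\Lambda_a(y)=\prod_{s=1}^k\ \prod_{b\in\mathcal H\setminus\{a_s\}}\frac{y_s-b}{a_s-b}.$$
This polynomial has degree $k(h-1)$. It equals $1$ at $a$ and $0$ at the other points of $\mathcal H^k$.

Let $\mathbf E_k$ be the matrix with entries $\Lambda_a(y)$, with rows $a\in\mathcal H^k$ and columns $y\in\mathbb F_Q^k$. It is the $k$-th Kronecker power of $\mathbf E_1$, so applying it to a vector costs $O(khQ^k)$.

**Definition 2 (Profile).** A pair $\mathbf A\in\mathbb K^{n_1\times n_2}$, $\mathbf B\in\mathbb K^{n_2\times n_3}$ *obeys the profile* $(d_j,d'_j)_{j\in[n_2]}$ if $\mathrm{nnz}(\mathbf A_{*j})\le d_j$ and $\mathrm{nnz}(\mathbf B_{j*})\le d_j'$ for all $j$.

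Put $k_1=\lceil\log_h n_1\rceil$ and $k_3=\lceil\log_h n_3\rceil$. After padding with zeros, index the rows of $\mathbf A$ by $\mathcal H^{k_1}$ and the columns of $\mathbf B$ by $\mathcal H^{k_3}$. Write column $j$ of $\mathbf A$ as a sum of exactly $d_j$ terms $v\,\mathbf e_a$, taking $v=0$ in unused terms. We call the pairs $(v,a)$ the *slots* of the column. Row $j$ of $\mathbf B$ has $d'_j$ slots in the same way.

**Construction 1 (Sharing positions and values).** Let $Q>N$, and fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_Q^*$. For every slot $(v,a)$ of $\mathbf A$, draw
$$v(x)=v+\sum_{l=1}^z v_lx^l,\qquad a(x)=a+\sum_{l=1}^z a^{(l)}x^l,$$
where all $v_l\in\mathbb K$ and $a^{(l)}\in\mathbb F_Q^{k_1}$ are independent and uniform. The rows of the share $\tilde{\mathbf A}_i$ are indexed by $\mathbb F_Q^{k_1}$, and its column $j$ is
$$\sum_{\text{slots }(v,a)\text{ of column }j} v(\alpha_i)\,\mathbf e_{a(\alpha_i)}.$$
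The share $\tilde{\mathbf B}_i$ is formed from the rows of $\mathbf B$ in the same way, with fresh randomness.

**Theorem 3.** *Fix a public profile, and suppose that $t=z\big((k_1+k_3)(h-1)+2\big)+1$ is at most $N$. For inputs that obey the profile, Construction 1 has the following guarantees.*

- *Sparsity: every pair $(\tilde{\mathbf A}_i,\tilde{\mathbf B}_i)$ obeys the same profile.*
- *Privacy: the distribution of any $z$ pairs does not depend on $(\mathbf A,\mathbf B)$.*
- *Reconstruction: for every set $\mathcal T$ of $t$ workers,*
$$\mathbf{AB}=\mathbf E_{k_1}\Big(\sum_{i\in\mathcal T}\xi_i\,\tilde{\mathbf A}_i\tilde{\mathbf B}_i\Big)\mathbf E_{k_3}^{\mathsf T}, \tag{2}$$
*where the $\xi_i$ are the Lagrange coefficients for evaluation at $0$ from the points $\{\alpha_i\}_{i\in\mathcal T}$.*

*Proof.* Each slot creates at most one non-zero entry, which gives sparsity. The values of $v(x)$ and $a(x)$ at any $z$ distinct non-zero points are independent and uniform, whatever $(v,a)$ is. Different slots use independent randomness, and their number is public. This gives privacy.

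Let $\mathbf P(x)$ be the matrix whose $(b,j)$ entry is $\sum v(x)\Lambda_b(a(x))$, summed over the slots of column $j$. Its degree is at most $z(k_1(h-1)+1)$. Moreover, $\mathbf P(0)=\mathbf A$ and $\mathbf P(\alpha_i)=\mathbf E_{k_1}\tilde{\mathbf A}_i$. Define $\mathbf P'(x)$ likewise, so that $\mathbf P'(0)=\mathbf B$ and $\mathbf P'(\alpha_i)=\tilde{\mathbf B}_i\mathbf E_{k_3}^{\mathsf T}$. The product $\mathbf P(x)\mathbf P'(x)$ has degree less than $t$, and interpolation gives (2). ∎

This does not conflict with the trade-off proved in [3] for shares $\mathbf A+\alpha\mathbf R$. Here the shares have larger outer dimensions, and the decoder mixes different positions.

**Remark 2.** In a single task, all slots have independent uniform values and positions. Theorem 3 is therefore also a reduction from worst-case sparse multiplication to $t$ random instances with the same profile.

## VI. Accumulation in Constant Degree

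To obtain a threshold independent of $m$, we need a small constant-degree circuit for the last step of the standard algorithm. An *item* is a value $v\in\mathbb K$ with an address $a\in\mathbb F_Q^k$. Its *record* is
$$\mathrm{rec}(v,a)=(v,\mathbf e_{a_1},\dots,\mathbf e_{a_k})\in\mathbb K^{1+kQ}.$$
The *accumulation problem* is to compute $\sum_{u=1}^M v_u\mathbf e_{a_u}$ from the records of $M$ items with addresses in $\mathcal H^k$. The direct circuit has degree $k+1$, but its size is of order $Mh^k$. We want size close to $M+h^k$.

Our circuit moves the records toward their addresses one digit at a time. One such step has constant degree if only a constant number of records meet in any place, as the next lemma shows.

**Lemma 1 (Compaction).** *Let $r\ge 1$. There is a circuit of degree at most $r+1$ and size $O(Lr(r+w))$ that takes vectors $\mathbf x_1,\dots,\mathbf x_L\in\mathbb K^w$ and flags $f_1,\dots,f_L$, and outputs $r$ vectors. If all flags lie in $\{0,1\}$ and at most $r$ equal $1$, the outputs are the flagged vectors in order, followed by zero vectors.*

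*Proof.* Let $S_{j,u}$ be the $j$-th elementary symmetric polynomial in $f_1,\dots,f_{u-1}$. Output number $s\in[r]$ is
$$\sum_{u=1}^L f_u\,g_{s,u}\,\mathbf x_u,\qquad g_{s,u}=\sum_{j=s-1}^{r-1}(-1)^{j-s+1}\binom{j}{s-1}S_{j,u}.$$
Its degree is at most $r+1$. The recursion $S_{j,u+1}=S_{j,u}+f_uS_{j-1,u}$ gives the size bound.

Suppose that $f_u=1$ and that $p$ earlier flags equal $1$. Then $p\le r-1$ and $S_{j,u}=\binom pj$. If $p<s-1$, every term of $g_{s,u}$ vanishes. Otherwise
$$g_{s,u}=\binom{p}{s-1}\sum_{i=0}^{p-s+1}(-1)^i\binom{p-s+1}{i},$$
which is $1$ for $p=s-1$ and $0$ for $p>s-1$. These are integer identities, so they hold in every characteristic. ∎

Arbitrary addresses do not meet the condition of Lemma 1, since many items may share one address. We therefore replace each address by the other points of a random line through it. Each of these points is uniform, and $\mathbf E_k$ undoes the replacement at the end. The direction of the line can be public, because its only purpose is to balance the load.

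**Construction 2 (Accumulation circuit).** Add fixed items of value zero so that their total number $M'\le M+Q^k$ is a multiple of $Q^{k-1}$.

Let $\rho:[M']\to\mathbb F_Q^k$ be a random map whose values are uniform and $(r+1)$-wise independent. To obtain one, take the least $\kappa\ge k$ with $Q^\kappa\ge M'$. Evaluate a uniform polynomial of degree at most $r$ over $\mathbb F_{Q^\kappa}$ at $M'$ distinct points, and keep $k$ coordinates of each value. The coefficients of this polynomial are the *seed*.

For each $\tau\in\mathbb F_Q^*$, the circuit does the following.

1. *Shift.* Put $b_u=a_u+\tau\rho(u)$. Obtain $\mathrm{rec}(v_u,b_u)$ by permuting the coordinates of $\mathrm{rec}(v_u,a_u)$. The permutation depends only on $\tau\rho(u)$.

2. *Cells.* For $\ell\in[k]$, partition $[M']$ into consecutive blocks of size $Q^{\ell-1}$. A *cell* of level $\ell$ is a pair $(\mathcal G,\pi)$ of such a block and a prefix $\pi\in\mathbb F_Q^\ell$. Its items are those $u\in\mathcal G$ for which $b_u$ begins with $\pi$. It has $r$ *registers*, each a vector of length $1+kQ$. A cell of level $0$ consists of a single item and the empty prefix, and its one register is $\mathrm{rec}(v_u,b_u)$.

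3. *Routing.* For $\ell=1,\dots,k$, compute the registers of each cell $(\mathcal G,\pi)$ of level $\ell$ as follows. Write $\pi=(\pi',y)$. Take the registers of all cells $(\mathcal G',\pi')$ of level $\ell-1$ with $\mathcal G'\subseteq\mathcal G$. There are at most $rQ$ of them. Use coordinate $y$ in the $\ell$-th address part of each register as its flag, and apply Lemma 1.

4. *Summation.* For $b\in\mathbb F_Q^k$, let entry $b$ of $\mathbf y_\tau$ be the sum of the value coordinates of all registers in the level-$k$ cells with prefix $b$.

The output is $-\mathbf E_k\sum_{\tau\ne0}\mathbf y_\tau$.

**Theorem 4.** *Let $k,r\ge1$ be constants, and suppose that $k(h-1)\le Q-2$. For every seed, Construction 2 has degree at most $(r+1)^k$ and size $O((M+Q^k)Q^4)$. For every fixed list of items with addresses in $\mathcal H^k$, it outputs $\sum_u v_u\mathbf e_{a_u}$, except with probability at most $k(M+Q^k)Q^{1-r}$ over the seed.*

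*Proof. Degree.* Step 1 only permutes wires. Each flag is a coordinate of a register, so each level multiplies the degree by at most $r+1$. All later operations are linear.

*Size.* Each level $\ell\ge1$ has $(M'/Q^{\ell-1})\,Q^\ell=M'Q$ cells. By Lemma 1, each cell costs $O(Q^2)$. There are $k$ levels and fewer than $Q$ values of $\tau$, which gives $O(M'Q^4)$ gates, including Step 4. Computing the output from the $\mathbf y_\tau$ costs $O(Q^{k+1})$.

*Overflow.* Fix $\tau\neq0$. The addresses $b_u$ are uniform and $(r+1)$-wise independent, whatever the $a_u$ are. A given cell of level $\ell\ge1$ therefore has more than $r$ items with probability at most
$$\binom{Q^{\ell-1}}{r+1}Q^{-\ell(r+1)}\le Q^{-(r+1)}.$$
By a union bound over cells, levels and $\tau$, this happens for some cell with probability at most $kM'Q^{1-r}$.

*Correctness.* Suppose that no cell has more than $r$ items. We show by induction on the level that the registers of a cell hold the records of its items, each once, and are otherwise zero. This is true at level $0$. In Step 3, the incoming registers hold exactly the items of $\mathcal G$ with prefix $\pi'$. A flag is $1$ if its register holds an item with next digit $y$, and is $0$ otherwise. At most $r$ flags are $1$, so Lemma 1 completes the induction. Hence
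$$\mathbf y_\tau=\sum_u v_u\,\mathbf e_{a_u+\tau\rho(u)}.$$

For $a\in\mathcal H^k$, the polynomial $\tau\mapsto\Lambda_a(a_u+\tau\rho(u))$ has degree at most $Q-2$, so its values on $\mathbb F_Q$ sum to zero. Entry $a$ of the output is therefore
$$-\sum_u v_u\sum_{\tau\ne0}\Lambda_a(a_u+\tau\rho(u))=\sum_u v_u\Lambda_a(a_u)=\sum_{u:\,a_u=a}v_u. \qquad ∎$$

The wiring is given by index arithmetic and evaluations of $\rho$. A worker can thus generate and evaluate the circuit from the seed in time proportional to its size, up to logarithmic factors.

## VII. Sparse and Private Matrix Multiplication Schemes

### A. Pre-Processing

Two obstacles remain. The numbers of non-zero entries in individual rows and columns are private, and the $m\times m$ output is too large to download. The next two lemmas remove these obstacles.

**Lemma 2 (Public profile).** *There is a profile, depending only on $m$ and $F$, with*
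$$\sum_j(d_j+d_j')=O(m\lambda^2),\qquad \sum_jd_jd_j'=O(F\lambda^2),$$
*that has the following property. Every pair with $\mathrm{nnz}(\mathbf A),\mathrm{nnz}(\mathbf B)\le m$ and $\mathrm{flops}(\mathbf A,\mathbf B)\le F$ can be converted, at cost $\tilde O(m)$, into a pair that obeys this profile and has the same product.*

*Proof.* Delete every index $j$ for which $\mathbf A_{*j}$ or $\mathbf B_{j*}$ is zero. Give each remaining index the type
$$(a,b)=\big(\lceil\log\mathrm{nnz}(\mathbf A_{*j})\rceil,\ \lceil\log\mathrm{nnz}(\mathbf B_{j*})\rceil\big)\in\{0,\dots,\lambda\}^2.$$
At most $\lfloor\min\{2m/2^a,\,2m/2^b,\,4F/2^{a+b}\}\rfloor$ indices have type $(a,b)$. The profile contains exactly this many indices with $(d_j,d_j')=(2^a,2^b)$. Move each column-row pair to an index of its type, and fill the unused indices with zeros. This preserves the product. Summing over the $(\lambda+1)^2$ types gives the bounds. ∎

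**Lemma 3 (Output compression).** *Let $|\mathbb K|\ge m^4$ and let $m$ be sufficiently large. One can sample $O(\lambda^2)$ pairs $\mathbf U\in\mathbb K^{n_1\times m}$, $\mathbf V\in\mathbb K^{m\times n_3}$, whose shapes depend only on $m$, with the following properties.*

1. *For each pair, $n_1,n_3\ge2$ and $n_1n_3\le288m$.*
2. *Every column of $\mathbf U$ and every row of $\mathbf V$ has at most one non-zero entry.*
3. *Every fixed $\mathbf C\in\mathbb K^{m\times m}$ with $\mathrm{nnz}(\mathbf C)\le m$ is recovered from the matrices $\mathbf{UCV}$ with probability at least $1-2m^{-2}$.*

*Sampling and recovery cost $\tilde O(m)$.*

*Proof.* See Appendix A. ∎

The main node forms $\mathbf A'=\mathbf{UA}$ and $\mathbf B'=\mathbf{BV}$ for every pair, at total cost $\tilde O(m)$. By the second property, no column of $\mathbf A$ and no row of $\mathbf B$ gains non-zero entries. It remains to offload the $O(\lambda^2)$ *compressed products* $\mathbf A'\mathbf B'$, each of which has at most $288m$ entries.

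### B. A Threshold Linear in the Number of Colluding Workers

Set
$$\delta=\varepsilon/10,\qquad k_0=\lceil4/\delta\rceil+2,\qquad r=\lceil6/\delta\rceil+3,\qquad c=2(r+1)^{k_0}.$$
Let $Q$ be the least power of $q$ with $Q\ge m^\delta$, and let $h=\lfloor Q/k_0\rfloor$. Let $\mathbb K$ be the smallest extension of $\mathbb F_Q$ with $|\mathbb K|>\max\{N,m^4\}$.

Consider accumulating $M\le m^3$ items into an $X\times Y$ array, where $X,Y\ge2$ and $XY\le m^3$. An address has $k=\lceil\log_hX\rceil+\lceil\log_hY\rceil$ digits. For large $m$ we have $h\ge m^{3\delta/4}$, so $k\le k_0$ and $k(h-1)\le Q-2$. Since $Q\le2k_0h$ and $h^k\le XYh^2$, we also have $Q^k=O(XYQ^2)$. Theorem 4 gives a circuit with
$$\text{degree}\le c/2,\qquad \text{size}=O\big((M+XY)\,m^{6\delta}\big),\qquad \text{error}=O(m^3Q^{3-r})=O(m^{-3}). \tag{3}$$

**Construction 3.** Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb K^*$. Perform the following steps for all compressed products in parallel, with independent randomness.

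1. The main node converts $(\mathbf A',\mathbf B')$ to the profile of Lemma 2. It concatenates the records of all slots of both matrices into a vector $\mathbf u$, and draws a seed.

2. The seed defines a circuit $\Phi$ with input $\mathbf u$. For every $j$, every slot $(v,a)$ of column $j$ and every slot $(v',a')$ of row $j$, the circuit forms $\mathrm{rec}(vv',(a,a'))$. This takes one multiplication, since the address parts are only concatenated. It then applies Construction 2 to these $M=\sum_jd_jd_j'$ records and keeps the $n_1n_3$ relevant outputs.

3. The main node draws $\mathbf u(x)=\mathbf u+\sum_{l=1}^z\mathbf u_lx^l$ with independent uniform vectors $\mathbf u_l$. It sends $\mathbf u(\alpha_i)$ and the seed to worker $i$, who returns $\Phi(\mathbf u(\alpha_i))$.

4. The main node interpolates $\Phi(\mathbf u(x))$ at $x=0$ from any $cz+1$ responses.

Finally, the main node applies the recovery procedure of Lemma 3.

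The flags that a worker computes need not lie in $\{0,1\}$. This does no harm, because the routing has to be correct only at $x=0$.

*Proof of Theorem 1. Privacy.* The length of $\mathbf u$ is determined by the public parameters, and the seeds are independent of the input. Given the input, the compression matrices and the seeds, any $z$ evaluations of each $\mathbf u(x)$ are independent and uniform. The view of $z$ workers therefore has the same distribution for all inputs.

*Straggler tolerance.* The records formed in Step 2 have degree at most $2$ in $\mathbf u$. Their number is $M=O(F\lambda^2)$, which is at most $m^3$ for large $m$. By (3), $\Phi$ has degree at most $c$. Hence $\Phi(\mathbf u(x))$ has degree at most $cz$, and every set of $cz+1$ responses yields $\Phi(\mathbf u)$.

The items of Step 2 accumulate to $\mathbf A'\mathbf B'$, and the seed is independent of them. Thus $\Phi(\mathbf u)=\mathbf A'\mathbf B'$ except with probability $O(m^{-3})$. The total error probability is at most $O(\lambda^2m^{-3})+2m^{-2}\le1/m$.

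*Cost.* A message contains the shares of $\tilde O(m)$ records of length $O(Q)$, so it has $O(m^{1+\varepsilon})$ symbols. A response consists of $O(\lambda^2)$ arrays with at most $288m$ entries each. The main node spends $O(Nz)$ operations on each shared symbol and $O(z^2)+\tilde O(zm)$ on decoding. By (3), each worker has cost $\tilde O(Fm^{6\delta})=O(Fm^\varepsilon)$.

This proves the theorem when $F\le m^{1+\gamma}$. For larger $F$, Appendix B modifies $\mathbf u$ and $\Phi$ so that each worker has cost $O(m^{1+\gamma+\varepsilon})$, with all other guarantees unchanged. ∎

### C. Tasks That Are Sparse Matrices

*Proof of Theorem 2.* Put $\eta=\varepsilon/8$ and $h=\lfloor N/(6z\lambda)\rfloor$. Let $Q$ be the least power of $q$ exceeding $N$, and let $\mathbb K$ be the smallest extension of $\mathbb F_Q$ with at least $m^4$ elements. Apply Lemma 3. Convert each compressed pair by Lemma 2 and share it independently by Construction 1. Privacy, sparsity and the error probability follow from these results and Theorem 3. It remains to bound the threshold, the dimensions and the cost.

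For large $m$, the sum $k=k_1+k_3$ satisfies $2\le k\le2\lambda$. The threshold in Theorem 3 is then at most $zkh+1\le3z\lambda h\le N/2$.

For large $m$ we have $12q\lambda\le(\log m)^2$. Since $2(1+1/\eta)\le17/\varepsilon$, the lower bound on $N$ gives $N\ge(12qz\lambda)^{1+1/\eta}$. Hence
$$h\ge \frac{N}{12z\lambda}\ge(12qz\lambda)^{1/\eta},\qquad Q\le qN\le12qz\lambda h\le h^{1+\eta}.$$
Using $h\le m^\eta$, each product has
$$Q^k\le(288mh^2)^{1+\eta}=O(m^{1+4\eta})$$
entries. Encoding costs $\tilde O(Nzm)$, and decoding by (2) costs $\tilde O(NQ^k)$. Both are $O(m^{1+\varepsilon})$ because $z\le N\le m^\eta$. ∎

## VIII. On the Number of Workers

The scheme of [3] needs only three responses, and our theorems do not improve on it at that threshold. It is natural to ask whether $c$ must grow as $\varepsilon$ decreases. We prove this for a restricted class of schemes, in which the two factors are encoded separately and their product is a polynomial in the two encodings. Construction 3 has this form when no pre-processing is needed.

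**Proposition 1.** *Let $\mathbf A$ range over the $n\times n$ zero-one matrices with a single $1$ in each column, and let $\mathbf B$ range over the unit vectors of length $n$. Let $\rho$ be common randomness, independent of the input. Suppose that there are encodings $\mathbf u(\mathbf A,\rho)\in\mathbb K^W$ and $\mathbf u'(\mathbf B,\rho)$, and polynomial maps $\Phi_\rho$ of degree at most $c$, such that for every input $\Phi_\rho(\mathbf u,\mathbf u')=\mathbf{AB}$ with probability at least $1-1/(2n)$. Then*
$$W\ge cn\Big(\tfrac13(n/2)^{1/c}-1\Big).$$

*Proof.* See Appendix C. ∎

Within this class, messages of length $O(m^{1+\varepsilon})$ with a constant degree $c$ require $c\ge1/\varepsilon$. We do not prove such a bound for general schemes.

## IX. Conclusion

Given public bounds on their sparsity, two sparse matrices can be multiplied in one round with zero leakage, arbitrary correlations and a constant fraction of colluding workers. The cost per worker exceeds the non-private bounds of [1] and [19] by a factor $m^\varepsilon$. With more workers, the tasks can themselves be sparse matrices.

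The best dependence of the threshold on $\varepsilon$ remains open. Our degree is $(1/\varepsilon)^{O(1/\varepsilon)}$, whereas Proposition 1 requires only $1/\varepsilon$. Narrowing this gap is the main step toward a practical scheme.

## References

[1] F. G. Gustavson, "Two fast algorithms for sparse matrices: Multiplication and permuted transposition," *ACM Trans. Math. Softw.*, 1978.

[2] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[3] R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, "Sparsity and privacy in secret sharing: A fundamental trade-off," arXiv:2308.06413.

[4] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," *GLOBECOM*, 2018.

[5] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, 2020.

[6] M. Xhemrishi, R. Bitar, and A. Wachter-Zeh, "Distributed matrix-vector multiplication with sparsity and privacy guarantees," arXiv:2203.01728.

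[7] M. Egger, M. Xhemrishi, A. Wachter-Zeh, and R. Bitar, "Sparse and private distributed matrix multiplication with straggler tolerance," arXiv:2306.15134.

[8] A. B. Das, A. Ramamoorthy, D. J. Love, and C. G. Brinton, "Preserving sparsity and privacy in straggler-resilient distributed matrix computations," arXiv:2308.04331.

[9] M. Damie, F. Hahn, A. Peter, and J. Ramon, "Secure sparse matrix multiplications and their applications to privacy-preserving machine learning," arXiv:2510.14894.

[10] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *J. Cryptology*, 2010.

[11] E. Boyle, N. Gilboa, Y. Ishai, and V. I. Kolobov, "Information-theoretic distributed point functions," *ITC*, 2022.

[12] J. Holmgren and R. Rothblum, "Linear-size Boolean circuits for multiselection," *CCC*, 2024.

[13] T. Dao et al., "Kaleidoscope: An efficient, learnable representation for all structured linear maps," *ICLR*, 2020.

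[14] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," *STACS*, 1990.

[15] A. Beimel, Y. Ishai, and T. Malkin, "Reducing the servers computation in private information retrieval: PIR with preprocessing," *CRYPTO*, 2000.

[16] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *FOCS*, 1995.

[17] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," *STOC*, 2004.

[18] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," *STOC*, 1981.

[19] A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann, "The time complexity of fully sparse matrix multiplication," *SODA*, 2024, arXiv:2309.06317.

[20] R. Yuster and U. Zwick, "Fast sparse matrix multiplication," *ACM Trans. Algorithms*, 2005.

[21] R. Pagh, "Compressed matrix multiplication," arXiv:1108.1320.

[22] K. Bringmann, N. Fischer, and V. Nakos, "Robustifying sparse matrix multiplication," arXiv:2607.01427.

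[23] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," *SODA*, 2018.

[24] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," *Theor. Comput. Sci.*, 1983.

[25] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems," *FOCS*, 1991.

## Appendix

### A. Proof of Lemma 3

We use the hashing, fingerprinting and peeling techniques of sparse recovery.

*Sampling.* Fix $\boldsymbol\theta\in\mathbb K^m$ with distinct entries. There are $8\lambda$ stages, and each stage uses every scale $a\in\{0,\dots,\lambda\}$. At scale $a$, put
$$n_1=6\cdot2^a,\qquad n_3=24\cdot2^{\lambda-a},$$
so that $144m\le n_1n_3\le288m$. For each stage and scale, independently draw uniform maps $\varphi:[m]\to[n_1]$ and $\psi:[m]\to[n_3]$ and uniform vectors $\mathbf s,\mathbf s'\in\mathbb K^m$.

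Given weight vectors $\mathbf x,\mathbf y$, let $\mathbf U$ have entries $x_i$ at the positions $(\varphi(i),i)$, and let $\mathbf V$ have entries $y_l$ at the positions $(l,\psi(l))$. All other entries are zero. We use the four weight pairs $(\mathbf 1,\mathbf 1)$, $(\boldsymbol\theta,\mathbf 1)$, $(\mathbf 1,\boldsymbol\theta)$ and $(\mathbf s,\mathbf s')$. The first two properties hold by construction. We call $(\varphi(i),\psi(l))$ the *bucket* of position $(i,l)$.

*Recovery.* The decoder maintains an estimate $\hat{\mathbf C}$, initially zero. In each stage it obtains, by linearity, that stage's compressions of $\mathbf D=\mathbf C-\hat{\mathbf C}$. Each bucket gives four values $T_0,T_1,T_2,T_3$, one for each weight pair. The decoder reports the value $T_0$ at position $(i,l)$ if
$$T_0\ne0,\qquad T_1=\theta_iT_0,\qquad T_2=\theta_lT_0,\qquad T_3=s_is'_lT_0.$$
At the end of the stage, it adds the reported values to $\hat{\mathbf C}$, once for each position. There are $O(m\lambda^2)$ buckets in total, so the cost is $\tilde O(m)$.

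A non-zero entry of $\mathbf D$ that is alone in a bucket is reported correctly. We compare the decoder with an ideal one that reports only such entries.

*False reports.* Fix a bucket in the ideal run, and let $\mathbf D'$ be the part of $\mathbf D$ in that bucket. The first three conditions determine the candidate $(i,l,T_0)$ without using this scale's $\mathbf s,\mathbf s'$. If $\mathbf D'\ne T_0\mathbf e_i\mathbf e_l^{\mathsf T}$, the last condition says that a non-zero bilinear form vanishes at $(\mathbf s,\mathbf s')$. This has probability at most $2/|\mathbb K|$. The two decoders therefore agree except with probability $O(m\lambda^2/m^4)\le m^{-2}$.

*Progress.* In the ideal run, suppose that $\mathbf D$ has $w\le m$ non-zero entries, with $p_i$ of them in row $i$ and $p'_l$ in column $l$. Then
$$\sum_{(i,l):\,\mathbf D_{il}\ne0}p_ip'_l\le\Big(\sum_ip_i\Big)\Big(\sum_lp'_l\Big)=w^2.$$
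So at least half of the non-zero entries satisfy $p_ip_l'\le2m$. For such an entry, consider the scale $a=\lceil\log p_l'\rceil$. There $n_1\ge6p_l'$ and $n_3\ge12m/p_l'\ge6p_i$. The probability that another non-zero entry shares its bucket is at most
$$\frac{p_l'}{n_1}+\frac{p_i}{n_3}+\frac{w}{n_1n_3}\le\frac16+\frac16+\frac1{144}<\frac12.$$
Hence at most $3w/4$ entries remain after the stage, in expectation. After all stages, the probability that any entry remains is at most $m(3/4)^{8\lambda}\le m\,8^{-\lambda}\le m^{-2}$. ∎

### B. Proof of Theorem 1 for $F>m^{1+\gamma}$

Consider one compressed pair $(\mathbf A',\mathbf B')$. Call $j$ *heavy* if both $\mathbf A'_{*j}$ and $\mathbf B'_{j*}$ have more than $m^\gamma$ non-zero entries, and *light* otherwise. The product is the sum of a light part and a heavy part.

*Light part.* The light indices contribute at most
$$m^\gamma\big(\mathrm{nnz}(\mathbf A')+\mathrm{nnz}(\mathbf B')\big)\le2m^{1+\gamma}$$
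flops. We treat them as in Construction 3, with $2m^{1+\gamma}$ in place of $F$.

*Heavy part.* If $\min\{n_1,n_3\}\le m^\gamma$, which is a public condition, there are no heavy indices and this part is omitted. Otherwise there is an $a\in[\gamma,1-\gamma]$ with
$$n_1\le288m^a,\qquad n_3\le288m^{1-a},$$
namely $a=\min\{\log_mn_1,\,1-\gamma\}$. There are at most $Y=\lceil m^{1-\gamma}\rceil$ heavy indices. After renumbering and padding, the heavy parts of the factors are matrices of sizes $n_1\times Y$ and $Y\times n_3$.

The main node describes each of these two matrices by exactly $m$ items, using zero values as padding, and appends their records to $\mathbf u$. The circuit $\Phi$ builds both matrices in dense form by Construction 2, with fresh seeds. Each has $O(m^{2-2\gamma})=O(m^{1+\gamma})$ entries, since $\gamma\ge1/3$. By (3), this step has size $O(m^{1+\gamma+6\delta})$, degree at most $c/2$ and error probability $O(m^{-3})$.

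The function $\omega$ is convex and symmetric in its arguments [24]. The point $(a,1-\gamma,1-a)$ is a convex combination of $(\gamma,1-\gamma,1-\gamma)$ and $(1-\gamma,1-\gamma,\gamma)$. As in [19], equation (1) therefore gives
$$\omega(a,1-\gamma,1-a)\le1+\gamma.$$
So a circuit of degree $2$ and size $O(m^{1+\gamma+2\delta})$ multiplies the two dense matrices. One factor $m^\delta$ in this bound pays for rounding $a$ to a fixed finite grid, which makes the constant uniform in $a$.

Finally, $\Phi$ adds the light and heavy products. It has degree at most $c$, size $\tilde O(m^{1+\gamma+6\delta})$ and error probability $O(m^{-3})$. Its input has length $\tilde O(mQ)$, and its description depends only on the public parameters and the seeds. The rest of the proof in Section VII-B applies unchanged. ∎

### C. Proof of Proposition 1

The proof is a dimension count in the style of [25]. For $f:[n]\to[n]$, let $\mathbf A_f$ have its ones at the positions $(f(j),j)$. For each $f$, a union bound shows that all $n$ products $\mathbf A_f\mathbf e_j$ are computed correctly with probability at least $1/2$. Fix a value of $\rho$ for which this holds for all $f$ in a set $\mathcal F$ of at least $n^n/2$ maps.

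Let $\Psi_{ij}(\mathbf u)$ be entry $i$ of $\Phi_\rho(\mathbf u,\mathbf u'(\mathbf e_j,\rho))$, and put $P_f=\prod_j\Psi_{f(j),j}$. For $f,g\in\mathcal F$, the value of $P_f$ at $\mathbf u(\mathbf A_g,\rho)$ is $1$ if $f=g$ and $0$ otherwise. The polynomials $P_f$, $f\in\mathcal F$, are therefore linearly independent. They have $W$ variables and degree at most $cn$, so
$$\Big(\frac n2\Big)^n\le|\mathcal F|\le\binom{W+cn}{cn}\le\Big(3\Big(1+\frac{W}{cn}\Big)\Big)^{cn}.$$
Taking $cn$-th roots and rearranging gives the claim. ∎
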